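\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,square]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\ab}{\bar\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Len}{\mathrm{Len}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Run}{\mathrm{Run}}

\title{Tiered Conformal Inference:\\ Avoiding Infinite Prediction Intervals Costs $\log^* n$ Errors}
\author{Claude}
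\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how rarely an online conformal method of bounded average length can resort to infinite prediction intervals.
Bellman Conformal Inference (BCI) keeps the error count of every window within a constant $D$ of its target, on every data sequence, and it avoids infinite intervals in experiments.
We prove that for unbounded outcomes no such method can keep both properties forever, even with exact forecasts.
At miscoverage level $\ab$ and with Gaussian forecast errors, the least $D$ compatible with $n$ rounds of finite intervals is $(1-\ab)\log^*n+O(1)$, while BCI with fixed memory needs at least order $\log n/\log\log n$.
With independent Student $t_\nu$ errors the answer is $(1-\ab)\log\log n/\log(1+\nu)+O(1)$.
Worst-case stationary dependence replaces $\log(1+\nu)$ by $\log\nu$ when $\nu>1$, and makes the answer linear in $n$ when $\nu\le1$.
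The sublinear rates are all attained by one wrapper that uses no model of the tail.
\end{abstract}

\section{Introduction}

Forecasters in finance, energy and public health issue a prediction interval every period, usually for a quantity with no known bound. The intervals should miss at the advertised rate over any stretch of time. They should also be finite, since the whole real line tells the user nothing. This paper asks how far the two requirements can be met together.

Adaptive Conformal Inference (ACI) \citep{gibbs2021adaptive} meets the first requirement on every data sequence. It does so by reporting an infinite interval once errors have accumulated, a drawback discussed by \citet{zaffran2022adaptive} and \citet{angelopoulos2023conformal}. Bellman Conformal Inference (BCI) \citep{yang2024bellman} adds explicit length optimization. Theorem~3.1 of that paper bounds the miscoverage gap on any window of $K$ rounds by $D/K$, for a constant $D$. Its proof still uses an infinite interval as a safeguard, but the safeguard never fires in the main experiments. Those experiments report miscoverage, the average length of the finite intervals, and the fraction of infinite intervals. We find the optimal tradeoff among these three quantities, up to an additive constant in $D$.

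Several recent papers study other costs of coverage on every sequence. \citet{srinivas2025online} and \citet{liu2026price} prove lower bounds on length when the outcome space has finite measure. \citet{gui2026cost} and \citet{liang2026tradeoff} find the optimal loss in training-conditional coverage, and the latter observe in simulations that a barrier rule seldom outputs the full set. Under each of these criteria the full set has a bounded cost. \citet{fang2026anytime} shows that bounded sets cannot be anytime valid under unrestricted shifts. On the constructive side, quantile tracking \citep{angelopoulos2023conformal} issues only finite intervals, but at a fixed step size its constant $D$ scales with the largest score. Over $n$ rounds this is of order $\sqrt{\log n}$ for Gaussian errors and $n^{1/\nu}$ for $t_\nu$ errors. The stretching functions of \citet{feldman2023achieving} let the interval grow nonlinearly with the accumulated error. We know of no earlier lower bound on the frequency of infinite intervals under a length budget.

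We prove such a bound, and match it with a wrapper called Tiered Conformal Inference (TCI). Let $S(x)$ be the probability that an interval of length $x$ misses. For independent data, each increase of $D$ by $1-\ab$ takes the best possible spacing between infinite intervals from $M$ to $M/S(M)$, up to a bounded number of iterations overall. Under worst-case stationary dependence it takes $M$ to $1/S(M)$. For Gaussian errors both recursions give a tower of exponentials of height $D/(1-\ab)+O(1)$. Table~\ref{tab:main} lists other cases. By contrast, the spacing for BCI with fixed memory is at most $e^{O(D\log D)}$.

The mechanism is that a situation arising once in $M$ rounds can be given an interval of length nearly $M$ at little average cost. The same principle produces towers of exponentials in feedback coding under an expected power constraint \citep{kramer1969improving,gallager2010variations,mirghaderi2010achievable}, where Gallager and Nakibo\u{g}lu also prove a converse. We borrow that principle, and our upper bound follows the layered induction of \citet{azar1999balanced}. Unlike a channel code, TCI does not know how rare each situation is. It must also respect its coverage and length guarantees on every sequence.

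\section{Setup}\label{sec:setup}

Fix a target miscoverage level $\ab\in(0,1)$. Let $\F_{t-1}$ be the information available when $Y_t$ is predicted, including all forecasts and random seeds.

\subsection{Indexing intervals by length}

In \citet{yang2024bellman}, a forecaster supplies nested intervals $C_t(1-a)$, $a\in[0,1]$, and the level $a$ misses $Y_t$ exactly when $a\ge\beta_t$, for a variable $\beta_t\in(0,1]$. We consider unbounded outcomes, for which the length $L_t(a)=|C_t(1-a)|$ decreases continuously and strictly from $L_t(0)=\infty$ to $L_t(1)=0$. Choosing a level is then the same as choosing a length $\ell_t\in[0,\infty]$, and
\[
\err_t=1\{R_t\ge\ell_t\},\qquad R_t:=L_t(\beta_t)\in[0,\infty).
\]
We call $R_t$ the \emph{required length}. For intervals centered at a point forecast $\hat\mu_t$, it equals $2|Y_t-\hat\mu_t|$. Length $0$ always errs and length $\infty$ never does. A \emph{procedure} is a rule that computes $\ell_t$ from $R_1,\dots,R_{t-1}$ and any other information in $\F_{t-1}$.

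\subsection{Coverage and its costs}

A procedure is \emph{$D$-valid} if, for every sequence $(R_t)$ and all values of its other inputs,
\begin{equation}\label{eq:valid}
\Bigl|\sum_{t=s+1}^{s+K}(\err_t-\ab)\Bigr|\le D\qquad\text{for all }s\ge0,\ K\ge1.
\end{equation}
BCI with step size $\gamma=c\lambda_{\max}$ is $(1+1/c)$-valid \citep[Theorem~3.1]{yang2024bellman}. We track
\[
\Len_n=\sum_{t\le n:\ \ell_t<\infty}\ell_t,\qquad \Inf_n=\#\{t\le n:\ell_t=\infty\},
\]
and the number $\Run_n(r)$ of rounds $t\le n$ that directly follow $r$ consecutive errors. Every $D$-valid procedure satisfies
\begin{equation}\label{eq:forced}
\Run_n(r)\le\Inf_n\qquad\text{for }r=\lfloor D/(1-\ab)\rfloor .
\end{equation}
Indeed, if a finite interval followed $r$ consecutive errors, a large $R_t$ would produce one more error. This would violate \eqref{eq:valid}, since $(r+1)(1-\ab)>D$.

\subsection{Tails and heights}

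Throughout, $S(x)=\P(R\ge x)$ is the survival function of a nonnegative random variable $R$.

\begin{assumption}\label{ass:tail}
$S$ is continuous and positive on $[0,\infty)$, and $H(u)=-\log S(e^u)$ is convex on some half-line $[u_0,\infty)$. We write $\nu=\lim_{u\to\infty}H(u)/u\in(0,\infty]$ for the tail index.
\end{assumption}

The assumption holds whenever $\log R$ has a positive log-concave density. This includes the absolute value of a Gaussian or Student variable, and the gamma, Weibull and lognormal laws.

For $\theta\in\{0,1\}$ with $\theta+\nu>1$, choose $M_0\ge1$ such that $x^\theta/S(x)\ge2x$ for all $x\ge M_0$. Define
\begin{equation}\label{eq:M}
M_{k+1}=\frac{M_k^{\theta}}{S(M_k)},\qquad h_\theta(n)=\min\{k\ge0:M_k\ge n\}.
\end{equation}
We call $h_\theta(n)$ the \emph{height} of $n$. By monotonicity, a different $M_0$ changes it by $O(1)$. The value $\theta=1$ will apply when $S$ describes the tail of $R_t$ given the past, and $\theta=0$ when it describes only the marginal tail.

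\section{Tiered Conformal Inference}\label{sec:tci}

\subsection{TCI update rule}

TCI takes as input finite $\F_{t-1}$-measurable \emph{base lengths} $b_t\ge0$, produced by any method. It maintains the error surplus $q_t=\sum_{s<t}(\err_s-\ab)$, which is the weight $\lambda_t$ of BCI up to a shift and a scaling. The range of $q_t$ is cut into tiers of width $1-\ab$, so that an error raises the tier by at most one. Each tier widens the interval by an amount that grows with how rarely it has been reached. Put
\[
w_k=\frac1{k(k+1)},\qquad g(u)=\frac{2u}{(2+\log u)^2}\quad(u\ge1).
\]
Then $\sum_{k\ge1}w_k=1$, the function $g$ is nondecreasing, and $\int_0^1g(1/p)\,dp=1$.

\begin{algorithm}[ht]
\caption{Tiered conformal inference at time $t$}\label{alg:tci}
\begin{algorithmic}[1]
\STATE \textbf{Hyperparameters:} level $\ab$; number of finite tiers $r\in\{1,2,\dots\}\cup\{\infty\}$; length reserve $\eps>0$.
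\STATE \textbf{Input:} base length $b_t$; surplus $q_t$; past tiers $k_1,\dots,k_{t-1}$.
\STATE \textbf{Step 1:} Compute the tier $k_t=\max\{0,\lceil q_t/(1-\ab)\rceil\}$.
\STATE \textbf{Step 2:} Update the counts $N_k(t)=\#\{s\le t:k_s\ge k\}$.
\STATE \textbf{Output:} $\ell_t=0$ if $k_t=0$; $\ell_t=\infty$ if $k_t>r$; and otherwise
$\ell_t=b_t+\eps\sum_{k=1}^{k_t}w_k\,g\bigl(t/N_k(t)\bigr)$.
\end{algorithmic}
\end{algorithm}

\subsection{Validity theory of TCI}

The first guarantee needs no assumption on the data. It is proved in Appendix~\ref{app:valid}.

\begin{theorem}\label{thm:valid}
On every sequence, Algorithm~\ref{alg:tci} satisfies $\Len_n\le\sum_{t\le n}b_t+\eps n$ for all $n$. If $r<\infty$, it is $D$-valid with $D=1+r(1-\ab)$.
\end{theorem}

\subsection{Efficiency theory of TCI}

We next bound how often high tiers are reached. An arbitrarily small reserve suffices if the base lengths are slightly conservative.

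\begin{assumption}\label{ass:base}
The base lengths do not depend on $r$. The indicators $\xi_t=1\{R_t\ge b_t\}$ are adapted to some filtration $(\mathcal G_t)$ for which $\limsup_{t}\E[\xi_t\mid\mathcal G_{t-1}]<\ab$ almost surely.
\end{assumption}

For any $a\in(0,\ab)$, this holds for $b_t=L_t(a)$ when the forecasts are calibrated given the past. By the Glivenko--Cantelli theorem, it also holds when the $R_t$ are i.i.d.\ and continuous and $b_t$ is their past empirical $(1-a)$-quantile.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:tail} hold and fix $\delta\in(0,1)$. Consider either of the following cases.
\begin{enumerate}
\item[(a)] $\theta=1$; $\P(R_t\ge x\mid\F_{t-1})\le S(x)$ for all $t,x$; Assumption~\ref{ass:base} holds; and $\eps>0$.
\item[(b)] $\theta=0$ and $\nu>1$; $(R_t)$ is stationary with $\P(R_1\ge x)\le S(x)$ for all $x$; and $\eps\ge\eps_0$, a constant depending only on $(S,\ab,\delta)$.
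\end{enumerate}
Then there is an integer $\Delta$, not depending on $r$, such that with probability at least $1-\delta$,
\begin{equation}\label{eq:upper}
N_k(n)\le\frac{n}{M_{k-\Delta}}\qquad\text{for all }n\ge1,\ k\ge\Delta.
\end{equation}
On this event, if $\Delta\le r<\infty$, then $\Inf_n\le n/M_{r+1-\Delta}$ for all $n$. In case (b), $\Delta$ depends only on $(S,\ab,\delta)$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Since \eqref{eq:upper} holds for all $n$ at once, it controls both the long-run frequency of infinite intervals and the time of the first one. Case (b) needs neither mixing nor ergodicity.

\subsection{Lower bounds for all procedures}

No procedure improves on Theorem~\ref{thm:upper} by more than a bounded number of tiers. This remains so if it knows the law of the data and the horizon $n$.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass:tail} hold. Consider either of the following cases.
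\begin{enumerate}
\item[(a)] $\theta=1$, and $\P(R_t\ge x\mid\F_{t-1})\ge S(x)$ for all $t,x$.
\item[(b)] $\theta=0$ and $\nu>1$, and $(R_t)$ is the stationary, uniformly ergodic $(\F_t)$-Markov chain with marginal survival function $S$ constructed in Appendix~\ref{app:lower}.
\end{enumerate}
For every $A>0$ and $\delta\in(0,1)$ there is an integer $\Delta=\Delta(S,A,\delta)$ such that, for every procedure, every integer $r\ge0$ and every $n\ge M_{r+\Delta}$,
\begin{equation}\label{eq:lower}
\P\Bigl(\Len_n\le An\ \text{ and }\ \max\{\Inf_n,\Run_n(r)\}<\frac n{M_{r+\Delta}}\Bigr)\le\delta.
\end{equation}
For a $D$-valid procedure and $r=\lfloor D/(1-\ab)\rfloor$, the maximum in \eqref{eq:lower} equals $\Inf_n$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Case (a) allows exact forecasts of the conditional law any number of steps ahead, so a longer planning horizon does not escape it.

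\begin{remark}
Nestedness is not the obstacle. Suppose that $Y_t$ given $\F_{t-1}$ has a symmetric unimodal density centered at $\hat\mu_t$, and put $R_t=2|Y_t-\hat\mu_t|$. Any set of Lebesgue measure at most $x$ then misses with conditional probability at least $\P(R_t\ge x\mid\F_{t-1})$. Replacing the events $\{R_{t+i}\ge y_i\}$ by $\{\err_{t+i}=1\}$ in Lemma~\ref{lem:prop} extends case (a) to arbitrary prediction sets.
\end{remark}

\subsection{The price of finite intervals}

Fix $\delta\in(0,1/2)$ and a length budget $A>0$. For a class $\mathcal P$ of laws of $(R_t)$, let $D_n(\mathcal P)$ be the infimum of all $D$ for which some $D$-valid procedure satisfies
\begin{equation}\label{eq:success}
\P(\Len_n\le An,\ \Inf_n=0)\ge1-\delta\qquad\text{for every law in }\mathcal P.
\end{equation}
Here the procedure sees the past $R_t$ and an independent seed, and may depend on $n$ and $\mathcal P$. Let $\mathcal P_{\rm iid}$ consist of the i.i.d.\ law with marginal $S$, and $\mathcal P_{\rm stat}$ of all stationary laws with marginal $S$. Let $x_{\ab}=\inf\{x:S(x)<\ab\}$ be the length of the oracle interval at level $\ab$.

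\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:tail}, the following hold as $n\to\infty$, with constants depending only on $(S,\ab,A,\delta)$.
\begin{enumerate}
\item[(a)] If $A>x_{\ab}$, then $D_n(\mathcal P_{\rm iid})=(1-\ab)\,h_1(n)+O(1)$.
\item[(b)] If $\nu>1$ and $A\ge\eps_0$, then $D_n(\mathcal P_{\rm stat})=(1-\ab)\,h_0(n)+O(1)$.
\item[(c)] If $\nu\le1$, then $D_n(\mathcal P_{\rm stat})=\Theta(n)$ for every $A$.
\end{enumerate}
\end{theorem}

One may instead drop the safeguard altogether and ask what coverage survives. Let $\mathrm{Gap}_n$ be the largest value of the left side of \eqref{eq:valid} over windows within the first $n$ rounds.

\begin{corollary}\label{cor:nosafe}
In either case of Theorem~\ref{thm:upper}, TCI with $r=\infty$ issues only finite intervals, and with probability at least $1-\delta$,
\[
\mathrm{Gap}_n\le(1-\ab)\bigl(h_\theta(n)+\Delta\bigr)+1\qquad\text{for all }n.
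\]
In either case of Theorem~\ref{thm:lower}, every procedure that issues only finite intervals satisfies, for each $n$,
\[
\P\bigl(\Len_n\le An,\ \mathrm{Gap}_n<(1-\ab)(h_\theta(n)-\Delta-1)\bigr)\le\delta .
\]
In each statement, $\Delta$ is the constant of the theorem cited.
\end{corollary}

Thus, without the safeguard and at bounded average length, the rate $D/K$ of \citet{yang2024bellman} must become $((1-\ab)h_\theta(n)+O(1))/K$. Both results are proved in Appendix~\ref{app:main}.

\section{Examples}\label{sec:examples}

\subsection{Common error distributions}

Let $\log^*n$ be the number of times the natural logarithm must be applied to bring $n$ to at most $1$. Table~\ref{tab:main} evaluates Theorem~\ref{thm:main}. To derive it, put $z_k=\log M_k$, so that $z_{k+1}=\theta z_k+H(z_k)$ and $z_k\to\infty$.

\begin{table}[ht]
\centering
\caption{The value of $D_n/(1-\ab)$. All entries but the last are exact up to an additive constant.}\label{tab:main}
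\begin{tabular}{lcc}
\toprule
Tail & Independent & Worst stationary\\
\midrule
Gaussian, gamma, Weibull & $\log^*n$ & $\log^*n$\\
Lognormal & $\log\log\log n/\log2$ & $\log\log\log n/\log2$\\
Student $t_\nu$, $\nu>1$ & $\log\log n/\log(1+\nu)$ & $\log\log n/\log\nu$\\
Student $t_\nu$, $\nu\le1$ & $\log\log n/\log(1+\nu)$ & $\Theta(n)$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Light tails.} Here $H(z)\asymp e^{\omega z}$ for some $\omega>0$, so $e^{\omega z_k/2}\le z_{k+1}\le e^{2\omega z_k}$ for large $k$. Hence $y_k=\omega z_k/4$ eventually obeys $y_{k+1}\ge e^{y_k}$, while $y'_k=4\omega z_k$ eventually obeys $y'_{k+1}\le e^{y'_k}$. This gives $h_\theta(n)=\log^*n+O(1)$.

\textbf{Lognormal tails.} Here $H(z)\asymp z^2$, so $\log z_{k+1}=2\log z_k+O(1)$ and $\log z_k\asymp2^k$.

\textbf{Power tails.} Here $H(z)=\nu z+O(1)$, so $z_k\asymp(\theta+\nu)^k$.

No entry depends on the scale of $R$. The first column therefore also gives the heights in case (a) of Theorems~\ref{thm:upper} and~\ref{thm:lower} for conditionally Gaussian or Student errors whose scale varies predictably between two positive constants.

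\subsection{Comparison with BCI}

BCI estimates miscoverage from the last $B$ values of $\beta_t$. Its planner therefore sees no benefit in an interval longer than the recent record. The next result, proved in Appendix~\ref{app:bci}, shows what this costs.

\begin{proposition}\label{prop:bci}
Suppose $L_t=L$ for all $t$, and the $R_t$ are i.i.d.\ with density at most $f_{\max}$. Run unregularized BCI with memory $B$, step size $c\lambda_{\max}$, and any planning horizon and $\lambda_{\max}$. Put $r=\lfloor(1+1/c)/(1-\ab)\rfloor$, and suppose its control problem is solved to within $\epsilon_{\rm opt}\le1/(2f_{\max}(B+r)^2)$. Then
\[
\P(\Inf_n=0)\le\exp\Bigl(-\frac{\lfloor n/(B+r+1)\rfloor}{2(B+r)^r}\Bigr),\qquad
\liminf_{n\to\infty}\frac{\Inf_n}n\ge\frac1{2(B+r+1)^{r+1}}\quad\text{a.s.}
\]
\end{proposition}

For fixed $B$, BCI can thus satisfy \eqref{eq:success} only if its constant $D=1+1/c$ is at least $(1-\ab-o(1))\log n/\log\log n$.

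\section{Conclusion}

For unbounded outcomes and bounded average length, a constant coverage gap on every window forces infinite intervals at a positive frequency. We identified the best frequency up to a bounded shift in $D$, both for independent data and for worst-case stationary data. TCI attains it by tying the length of an interval to the observed rarity of the current error surplus. The additive constants are not optimized, and they can exceed $\log^*n$ at any practical $n$. Our results are therefore consistent with the experiments of \citet{yang2024bellman}, and we make no empirical claim about TCI.

\begin{thebibliography}{15}
\small
\bibitem[Angelopoulos et~al.(2023)]{angelopoulos2023conformal}
A.~N. Angelopoulos, E.~J. Cand\`es, and R.~J. Tibshirani. Conformal PID control for time series prediction. arXiv:2307.16895, 2023.

\bibitem[Azar et~al.(1999)]{azar1999balanced}
Y.~Azar, A.~Z. Broder, A.~R. Karlin, and E.~Upfal. Balanced allocations. \emph{SIAM Journal on Computing}, 29(1):180--200, 1999.

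\bibitem[Durrett(2019)]{durrett2019probability}
R.~Durrett. \emph{Probability: Theory and Examples}. Cambridge University Press, fifth edition, 2019.

\bibitem[Fang(2026)]{fang2026anytime}
C.~Fang. Anytime valid conformal prediction on streaming time series. arXiv:2611.20905, 2026.

\bibitem[Feldman et~al.(2023)]{feldman2023achieving}
S.~Feldman, L.~Ringel, S.~Bates, and Y.~Romano. Achieving risk control in online learning settings. \emph{Transactions on Machine Learning Research}, 2023.

\bibitem[Gallager and Nakibo\u{g}lu(2010)]{gallager2010variations}
R.~G. Gallager and B.~Nakibo\u{g}lu. Variations on a theme by Schalkwijk and Kailath. \emph{IEEE Transactions on Information Theory}, 56(1):6--17, 2010.

\bibitem[Gibbs and Cand\`es(2021)]{gibbs2021adaptive}
I.~Gibbs and E.~Cand\`es. Adaptive conformal inference under distribution shift. In \emph{Advances in Neural Information Processing Systems}, 2021.

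\bibitem[Gui et~al.(2026)]{gui2026cost}
Y.~Gui, R.~F. Barber, and C.~Ma. The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542, 2026.

\bibitem[Kramer(1969)]{kramer1969improving}
A.~J. Kramer. Improving communication reliability by use of an intermittent feedback channel. \emph{IEEE Transactions on Information Theory}, 15(1):52--60, 1969.

\bibitem[Liang et~al.(2026)]{liang2026tradeoff}
J.~Liang, Z.~Ren, and Y.~Chen. Tradeoff between long-term and training-conditional coverage in online conformal prediction. arXiv:2612.42565, 2026.

\bibitem[Liu(2026)]{liu2026price}
M.~Liu. The price of hard coverage constraints in online conformal prediction. arXiv:2611.22646, 2026.

\bibitem[Mirghaderi et~al.(2010)]{mirghaderi2010achievable}
R.~Mirghaderi, A.~Goldsmith, and T.~Weissman. Achievable error exponents in the Gaussian channel with rate-limited feedback. arXiv:1007.1986, 2010.

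\bibitem[Srinivas(2025)]{srinivas2025online}
V.~Srinivas. Online conformal prediction with efficiency guarantees. arXiv:2507.02496, 2025.

\bibitem[Yang et~al.(2024)]{yang2024bellman}
Z.~Yang, Y.~M. Huang, E.~Cand\`es, and L.~Lei. Bellman conformal inference: Calibrating prediction intervals for time series. arXiv:2402.05203, 2024.

\bibitem[Zaffran et~al.(2022)]{zaffran2022adaptive}
M.~Zaffran, O.~F\'eron, Y.~Goude, J.~Josse, and A.~Dieuleveut. Adaptive conformal predictions for time series. In \emph{International Conference on Machine Learning}, 2022.
\end{thebibliography}

\appendix

\section{Auxiliary lemmas}\label{app:aux}

The first lemma shows that polylogarithmic factors in \eqref{eq:M} cost only a bounded number of iterations. Under Assumption~\ref{ass:tail}, fix $\theta$ with $\theta+\nu>1$ and a number $\rho\in(1,\theta+\nu)$. For $\kappa>0$ put
\[
F(u)=\theta u+H(u),\qquad F_\pm(u)=F(u\pm\kappa\log u).
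\]
Then $F$ is nondecreasing and $\log M_{k+1}=F(\log M_k)$. Superscripts on these maps denote iteration.

\begin{lemma}\label{lem:compare}
There is $u_*\ge\max\{4,\rho\}$, depending on $\kappa$, with the following properties.
\begin{enumerate}
\item[(i)] $F(u+d)\ge F(u)+d$ for all $u\ge u_*/2$ and $d\ge0$.
\item[(ii)] On $[u_*,\infty)$ the maps $F_\pm$ are nondecreasing, $u-\kappa\log u\ge u/2$, and
$F_+(u)\ge F(u)\ge F_-(u)\ge\max\{\rho u,u+1\}$.
\item[(iii)] For each $u\ge u_*$ there is an integer $j\ge0$ such that $F_+^k(u)\le\log M_{k+j}$ and $F_-^{k+j}(u)\ge\log M_k$ for all $k\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By convexity, both $F(u)/u$ and the right derivative of $F$ tend to $\theta+\nu>\rho$. This gives (i) and (ii) for large $u_*$.

For (iii), let $v\ge u+\sqrt u$ and put $u'=u+\kappa\log u$. For large $u$ we have $v-\kappa\log v\ge u'+d$, where $d=\sqrt u-2\kappa\log(2u)>0$. By convexity, as $u\to\infty$,
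\[
F_-(v)-F(u')\ \ge\ d\,\frac{F(u')-F(u_0)}{u'-u_0}
=(1+o(1))\frac{F(u')}{\sqrt u}\ \ge\ (1+o(1))\sqrt{\rho F(u')}.
\]
Since $\rho>1$ and $F(u')=F_+(u)$, we may enlarge $u_*$ so that $F_-(v)\ge F_+(u)+\sqrt{F_+(u)}$ whenever $u\ge u_*$ and $v\ge u+\sqrt u$. By induction, for all such $u,v$,
\begin{equation}\label{eq:order}
F_-^k(v)\ge F_+^k(u)\qquad\text{for all }k\ge0.
\end{equation}
If $\log M_j\ge u+\sqrt u$, then \eqref{eq:order} gives $\log M_{k+j}\ge F_-^k(\log M_j)\ge F_+^k(u)$. Next, pick $i$ with $z=\log M_i\ge u_*$. If $F_-^j(u)\ge z+\sqrt z$, then \eqref{eq:order} gives $F_-^{k+j}(u)\ge F_+^k(z)\ge\log M_{k+i}\ge\log M_k$. Both conditions hold for large $j$.
\end{proof}

The second lemma collects standard bounds on counts.

\begin{lemma}\label{lem:count}
Let $\xi_t\in\{0,1\}$ be adapted to a filtration $(\F_t)$. Put $X_n=\sum_{t\le n}\xi_t$ and $\Lambda_n=\sum_{t\le n}\E[\xi_t\mid\F_{t-1}]$. Let $y,\mu>0$ and $\eta\in(0,1)$.
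\begin{enumerate}
\item[(i)] $\P(X_n\le y,\ \Lambda_n\ge2y)\le e^{-y/4}$.
\item[(ii)] If $\Lambda_n\le\mu n$ for all $n$, then $\P(X_n>6\mu n/\eta\text{ for some }n)\le\eta$.
\item[(iii)] If $(\xi_t)$ is stationary and $\E\xi_1\le\mu$, then $\P(X_n>yn\text{ for some }n)\le\mu/y$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $z>0$ and $p\in[0,1]$ we have $1+(z-1)p\le e^{(z-1)p}$. Hence $\E[z^{X_n}e^{-(z-1)\Lambda_n}]\le1$. Markov's inequality with $z=1/2$ bounds the probability in (i) by $(2/e)^y\le e^{-y/4}$.

For (ii), take $z=6/\eta$ and $n_j=\lfloor j/(z\mu)\rfloor$. If $X_n=j>z\mu n$, then $j\ge1$ and $X_{n_j}\ge j$. Since $\Lambda_{n_j}\le j/z$, the latter event has probability at most $(e/z)^j$. The sum over $j\ge1$ is $e/(z-e)\le6/z$.

Part (iii) is the maximal ergodic inequality \citep[Section~6.2]{durrett2019probability}.
\end{proof}

\section{Proof of Theorem~\ref{thm:valid}}\label{app:valid}

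Fix $k\ge1$. At the $j$-th round $t\le n$ with $k_t\ge k$ we have $N_k(t)=j$, so $g(t/N_k(t))\le g(n/j)$. Since $g(1/p)$ is nonincreasing in $p$,
\[
\sum_{t\le n:\ k_t\ge k}g\bigl(t/N_k(t)\bigr)\le\sum_{j=1}^ng(n/j)\le n\int_0^1g(1/p)\,dp=n.
\]
Multiplying by $\eps w_k$ and summing over $k$ proves the length bound.

If $q_t\le0$, then $\ell_t=0$ and the surplus rises by $1-\ab$. If $q_t>r(1-\ab)$, then $\ell_t=\infty$ and it falls by $\ab$. In every other round it makes one of these two moves. Starting from $q_1=0$, it therefore stays in $(-\ab,(r+1)(1-\ab)]$. This interval has length $1+r(1-\ab)$, and the sum in \eqref{eq:valid} equals $q_{s+K+1}-q_{s+1}$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Lemmas}

Put $m=\lceil1/\ab\rceil$, and let $E_k(n)$ be the number of errors in rounds $t\le n$ with $k_t\ge k$. We first charge the time spent above tier $k$ to these errors.

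\begin{lemma}\label{lem:charge}
On every sequence, $N_{k+1}(n)\le mE_k(n)$ for all $k,n\ge1$.
\end{lemma}

\begin{proof}
Let $\Phi_t=\lceil(q_t-k(1-\ab))_+/\ab\rceil$. Then $\Phi_1=0$, and $\Phi_t\ge1$ exactly when $k_t\ge k+1$. A covered round gives $\Phi_{t+1}=(\Phi_t-1)_+$. An error with $k_t<k$ leaves $\Phi_{t+1}=\Phi_t=0$. An error with $k_t\ge k$ raises $\Phi$ by at most $\lceil(1-\ab)/\ab\rceil=m-1$. As $\Phi_{n+1}\ge0$, at most $(m-1)E_k(n)$ of the rounds counted by $N_{k+1}(n)$ are covered. At most $E_k(n)$ of them are errors.
\end{proof}

Write $\Omega_k(p)$ for the event that $N_k(n)\le pn$ for all $n$. The next lemma passes from one tier to the next.

\begin{lemma}\label{lem:step}
Assume the condition on the law of $(R_t)$ in case (a) or (b). Let $k\ge1$, $p\in(0,1]$, $\eta\in(0,1)$ and $x=\eps w_kg(1/p)$. Then
\[
\P\Bigl(\Omega_k(p)\setminus\Omega_{k+1}\bigl(6m\,p^\theta S(x)/\eta\bigr)\Bigr)\le\eta.
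\]
\end{lemma}

\begin{proof}
On $\Omega_k(p)$, every round with $k_t\ge k$ has $\ell_t\ge x$, because $g$ is nondecreasing. On this event we therefore have
\[
E_k(n)\le\sum_{t\le n}I_t\,1\{R_t\ge x\},\qquad I_t:=1\{k_t\ge k,\ N_k(t)\le pt\}.
\]
Each $I_t$ is $\F_{t-1}$-measurable. Also $\sum_{t\le n}I_t\le pn$ always: if $s\le n$ is the last round with $I_s=1$, the sum is at most $N_k(s)\le ps$. In case (a), apply Lemma~\ref{lem:count}(ii) with $\mu=pS(x)$. In case (b), bound $I_t$ by $1$ and apply Lemma~\ref{lem:count}(iii) with $\mu=S(x)$. Lemma~\ref{lem:charge} completes the proof.
\end{proof}

The last lemma starts the induction when the reserve is small.

\begin{lemma}\label{lem:start}
Under Assumption~\ref{ass:base}, $\P(\Omega_k(e^{-\sqrt k}))\to1$ as $k\to\infty$, uniformly in $r$.
\end{lemma}

\begin{proof}
Let $a_t=\E[\xi_t\mid\mathcal G_{t-1}]$ and fix $\eta>0$. Choose $a\in(0,\ab)$ and $t_0$ such that the event $G=\{a_t\le a\text{ for all }t>t_0\}$ has probability at least $1-\eta$. Put $\xi'_t=\xi_t1\{a_t\le a\}$ and $a'_t=a_t1\{a_t\le a\}$. With auxiliary independent uniform variables $U_t$, define
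\[
\zeta_t=\xi'_t+(1-\xi'_t)\,1\{U_t\le(a-a'_t)/(1-a'_t)\}.
\]
Given $\mathcal G_{t-1}$ and $U_1,\dots,U_{t-1}$, the variable $\zeta_t$ has mean $a$. So the $\zeta_t$ are i.i.d.\ Bernoulli$(a)$, and on $G$ we have $\xi_t\le\zeta_t$ for $t>t_0$. Extend them independently to $t\le0$, and set
\[
W_t=\sup_{j\ge0}\sum_{i=1}^j(\zeta_{t-i}-\ab).
\]
The sequence $(W_t)$ is stationary. Since $a<\ab$, some $\omega>0$ satisfies $\E e^{\omega(\zeta_1-\ab)}\le1$. The maximal inequality for nonnegative supermartingales gives $\P(W_1>x)\le e^{-\omega x}$.

Suppose $q_t>0$, and let $s<t$ be the last round with $q_s\le0$. Then $q_{s+1}\le1$. For $s<i<t$ we have $\ell_i\ge b_i$, so $\err_i\le\xi_i$. Hence $q_t\le1+t_0+W_t$ on $G$. On $G$, therefore, $k_t\ge k$ implies $W_t>x_k:=(k-1)(1-\ab)-1-t_0$. Lemma~\ref{lem:count}(iii) gives
\[
\P\bigl(G\setminus\Omega_k(e^{-\sqrt k})\bigr)\le e^{\sqrt k-\omega x_k}.
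\]
The right side tends to zero and does not depend on $r$.
\end{proof}

\subsection{Proof of the theorem}

Use Lemma~\ref{lem:compare} with $\kappa=12$. Choose $v_*\ge\max\{u_*,24m/\delta\}$ such that $\min\{\eps,1\}\,v^3\ge(2+v)^2$ for all $v\ge v_*$. We claim that
\begin{equation}\label{eq:induct}
\P\Bigl(\Omega_k(e^{-v})\setminus\Omega_{k+1}\bigl(e^{-F_-(v)}\bigr)\Bigr)\le\frac{\delta w_k}2\qquad\text{whenever }v\ge v_*,\ 1\le k\le v^2.
\end{equation}
Apply Lemma~\ref{lem:step} with $p=e^{-v}$ and $\eta=\delta w_k/2$. Since $w_k\ge1/(2v^4)$, we have $x\ge e^vv^{-7}$ and $6m/\eta\le v^5$. Therefore
\[
-\log\frac{6m\,p^\theta S(x)}\eta\ \ge\ \theta v+H(v-7\log v)-5\log v\ \ge\ F(v-7\log v)-5\log v\ \ge\ F_-(v),
\]
where the last step uses Lemma~\ref{lem:compare}(i). This proves \eqref{eq:induct}.

Next we find $k_0$ and $v_0\ge v_*$ with $k_0\le v_0^2$ and $\P(\Omega_{k_0}(e^{-v_0}))\ge1-\delta/2$. In case (a), take $k_0$ large and $v_0=\sqrt{k_0}$, and use Lemma~\ref{lem:start}. In case (b), one $v_*$ serves for all $\eps\ge1$. Choose $\eps_0\ge1$ with $12mS(\eps_0/4)/\delta\le e^{-v_*}$. The event $\Omega_1(1)$ is certain and $w_1g(1)=1/4$. So Lemma~\ref{lem:step} with $k=1$, $p=1$ and $\eta=\delta/2$ allows $k_0=2$ and $v_0=v_*$.

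Put $v_i=F_-^i(v_0)$. By Lemma~\ref{lem:compare}(ii), $v_i\ge v_0+i$, so $k_0+i\le v_i^2$. By \eqref{eq:induct} and a union bound, the events $\Omega_{k_0+i}(e^{-v_i})$, $i\ge0$, all hold with probability at least $1-\delta$. Lemma~\ref{lem:compare}(iii) provides $j$ with $v_i\ge\log M_{i-j}$ for $i\ge j$. This is \eqref{eq:upper} with $\Delta=k_0+j$. Finally, $\Inf_n=N_{r+1}(n)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{A lemma on runs of errors}

A length budget cannot protect most of the rounds that follow $k$ errors, unless those rounds are already very rare. The following lemma makes this precise.

\begin{lemma}\label{lem:prop}
Fix integers $n>r\ge0$ and $p_0>0$. For $0\le k<r$, let $y_k>0$ and $\sigma_k\in(0,1]$, put $p_{k+1}=p_k\sigma_k/4$, and suppose $y_kp_k\ge4A$. Let $G_t\in\F_{t-1}$ be events. Say that a start $t\le n-r$ \emph{survives $k$ steps} if $G_t$ occurs and $\ell_{t+i}\le y_i\le R_{t+i}$ for all $0\le i<k$. Suppose that on this event, for $k<r$,
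\[
\P(R_{t+k}\ge y_k\mid\F_{t+k-1})\ge\sigma_k .
\]
Let $Z_k$ be the number of starts that survive $k$ steps. Then
\[
\P\bigl(Z_0\ge np_0,\ \Len_n\le An,\ \max\{\Inf_n,\Run_n(r)\}<np_r\bigr)\le\frac6{np_r}.
\]
\end{lemma}

\begin{proof}
We have $Z_r\le\Run_n(r)$. So on the event in question, some $k<r$ has $Z_k\ge np_k$ and $Z_{k+1}<np_{k+1}$.

For this $k$, consider the rounds $t+k$ for which $t$ survives $k$ steps. At most $An/y_k\le np_k/4$ of them have a finite length above $y_k$. Fewer than $np_r\le np_k/4$ have infinite length. Hence at least $np_k/2$ have length at most $y_k$.

For each fixed $k$, the count $Z_{k+1}$ is a sum over $t$ of indicators adapted to $(\F_{t+k})_t$. Whether $t$ survives $k$ steps and has $\ell_{t+k}\le y_k$ is determined by $\F_{t+k-1}$. In the situation above, the conditional means of the indicators therefore sum to at least $\sigma_knp_k/2=2np_{k+1}$. By Lemma~\ref{lem:count}(i), that situation has probability at most $e^{-np_{k+1}/4}\le4/(np_{k+1})$. Since $p_{k+1}\ge4^{r-k-1}p_r$, the sum over $k$ is at most $16/(3np_r)$.
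\end{proof}

\subsection{Proof of the theorem}

Increasing $A$ enlarges the event in \eqref{eq:lower}, so assume $A\ge1$. In each case we choose events $G_t$ and infinite sequences $(y_k,\sigma_k,p_k)$ satisfying the hypotheses of Lemma~\ref{lem:prop}, together with integers $j_0,n_0$, such that
\begin{equation}\label{eq:goal}
y_r\le M_{r+j_0}\ \text{ for all }r,\qquad \P(Z_0<np_0)\le\delta/2\ \text{ whenever }n\ge\max\{4r,n_0\}.
\end{equation}
This suffices. Indeed, $1/p_r\le y_r$ because $y_rp_r\ge4A$. Since $M_{k+1}\ge2M_k$, there is $\Delta$ with $M_{r+\Delta}\ge\max\{12/(\delta p_r),4r,n_0\}$ for all $r$. For $n\ge M_{r+\Delta}$ we then have $n/M_{r+\Delta}\le np_r$ and $6/(np_r)\le\delta/2$, and Lemma~\ref{lem:prop} gives \eqref{eq:lower}. The last sentence of the theorem follows from \eqref{eq:forced}.

\paragraph{Case (a).}
Use Lemma~\ref{lem:compare} with $\kappa=1$. Let every $G_t$ be the certain event, and set
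\[
y_0=\max\{8A,e^{u_*}\},\qquad \sigma_k=S(y_k),\qquad y_{k+1}=4y_k/\sigma_k,\qquad p_k=4A/y_k.
\]
The hypotheses of Lemma~\ref{lem:prop} hold. For $n\ge4r$ we have $Z_0=n-r\ge np_0$, as $p_0\le1/2$. By Lemma~\ref{lem:compare}(i) and $u_*\ge4$,
\[
\log y_{k+1}=F(\log y_k)+\log4\le F_+(\log y_k).
\]
Parts (ii) and (iii) of that lemma now give \eqref{eq:goal}.

\paragraph{Case (b): the chain.}
Here $F=H$. Use Lemma~\ref{lem:compare} with $\kappa=\log8/\log\rho$. Set
\[
x_0=0,\qquad x_1=e^{u_*},\qquad x_{j+1}=8^j/S(x_j)\quad(j\ge1).
\]
For $x\ge x_1$, part (ii) of the lemma gives $S(x)\le1/x$. Hence $x_j$ increases to infinity, and $S(x_{j+1})\le S(x_j)/8$ for all $j\ge0$. Call $[x_j,x_{j+1})$ \emph{cell $j$}. Its probability $\pi_j=S(x_j)-S(x_{j+1})$ satisfies
\[
\pi_j\ge\tfrac78S(x_j),\qquad \pi_{j+1}/\pi_j\le\tfrac17 .
\]
Draw $R_1$ from $S$. If $R_t$ lies in cell $j$, select cell $j+1$ with probability $\pi_{j+1}/\pi_j$ and cell $0$ otherwise. Then draw $R_{t+1}$ from $S$ conditioned on the selected cell. These draws use fresh randomness, independent of $\F_t$.

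If $R_t$ has law $S$, then cell $j+1$ receives mass $\pi_{j+1}$ and cell $0$ receives mass $\sum_j(\pi_j-\pi_{j+1})=\pi_0$. So the chain is stationary with marginal $S$. From every state it regenerates in cell $0$ with probability at least $6/7$, so it is uniformly ergodic. It does not depend on $A$, $r$ or $n$.

\paragraph{Case (b): the bound.}
Choose $i\ge1$ with $8^i\ge10A$. Let $G_1=\emptyset$, and for $t\ge2$ let $G_t$ be the event that $R_{t-1}$ lies in cell $i$. Set
\[
y_k=x_{i+k+1},\qquad \sigma_k=\pi_{i+k+1}/\pi_{i+k},\qquad p_k=4^{-k}\pi_{i+k}/2.
\]
By induction on $k$, if $t$ survives $k$ steps then $R_{t+k-1}$ lies in cell $i+k$. The conditional probability that $R_{t+k}\ge y_k$ is then $\sigma_k$. Also $y_kp_k\ge\frac7{16}8^i2^k\ge4A$. So the hypotheses of Lemma~\ref{lem:prop} hold.

For $n\ge4r$, the count $Z_0$ is at least the number of visits to cell $i$ up to time $3n/4-1$. By the ergodic theorem, that number divided by $n$ tends almost surely to $3\pi_i/4>p_0$. This gives the second half of \eqref{eq:goal}.

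For the first half, $z_j=\log x_j$ obeys $z_{j+1}=F(z_j)+j\log8\ge\rho z_j$ for $j\ge1$. Hence $z_j\ge\rho^j$ and $j\log8\le\kappa\log z_j$. Lemma~\ref{lem:compare}(i) gives $z_{j+1}\le F_+(z_j)$, and parts (ii) and (iii) give $y_r\le M_{r+j_0}$ for some $j_0$. \qed

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:nosafe}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bounds in (a) and (b).} Suppose a $D$-valid procedure satisfies \eqref{eq:success}, and put $r=\lfloor D/(1-\ab)\rfloor$. Since $1-\delta>\delta$, Theorem~\ref{thm:lower} forces $n<M_{r+\Delta}$. Thus $h_\theta(n)\le r+\Delta$, and $D\ge(1-\ab)(h_\theta(n)-\Delta)$.

\emph{Upper bounds in (a) and (b).} In (a), run TCI with a constant base length $b\in(x_{\ab},A)$ and $\eps=A-b$. Assumption~\ref{ass:base} holds because $S(b)<\ab$. In (b), use $b_t=0$ and $\eps=A$. Take $r=h_\theta(n)+\Delta$, with $\Delta$ from Theorem~\ref{thm:upper}. By Theorem~\ref{thm:valid}, the procedure is $(1+r(1-\ab))$-valid and $\Len_n\le An$. With probability at least $1-\delta$, $\Inf_n\le n/M_{h_\theta(n)+1}<1$.

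\emph{Part (c).} The rule that outputs length $0$ when $q_t\le n$ and length $\infty$ otherwise is $(n+1)$-valid and satisfies \eqref{eq:success}. This gives the upper bound.

Conversely, convexity and $\nu\le1$ give $H(u)\le u+O(1)$ as $u\to\infty$, so $\E R=\infty$. Given a $D$-valid procedure, put $K=\lceil2D/(1-\ab)\rceil$. Let $(R_t)$ be constant on consecutive blocks of $K$ rounds, with independent block values drawn from $S$ and an independent uniform phase. This law lies in $\mathcal P_{\rm stat}$. The first $n$ rounds contain at least $J=\lfloor n/K\rfloor-1$ complete blocks. By \eqref{eq:valid}, each has at least $(1-\ab)K-D\ge(1-\ab)K/2$ covered rounds.

If $J\ge1$, then $n\le3JK$. So $\Inf_n=0$ implies $\Len_n/n\ge(1-\ab)\bar R_J/6$, where $\bar R_J$ is the mean value of the first $J$ complete blocks. Now $\bar R_J$ is an average of $J$ independent draws from $S$, and it tends to infinity in probability as $J\to\infty$. Hence \eqref{eq:success} bounds $J$ by a constant. It follows that $K$, and therefore $D$, is $\Omega(n)$.
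\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nosafe}]
On the event \eqref{eq:upper}, $k_t=k\ge\Delta$ implies $1\le N_k(t)\le t/M_{k-\Delta}$. Thus $k_t\le h_\theta(t)+\Delta$ for every $t$. All of $q_1,\dots,q_{n+1}$ then lie in $(-\ab,(1-\ab)(h_\theta(n)+\Delta+1)]$, which proves the first claim.

The second claim is trivial unless $r=h_\theta(n)-\Delta-1\ge1$. In that case $M_{r+\Delta}<n$, and $\mathrm{Gap}_n<(1-\ab)r$ implies $\Run_n(r)=0$. Apply \eqref{eq:lower}.
\end{proof}

\section{Proof of Proposition~\ref{prop:bci}}\label{app:bci}

In a round $t>B$, BCI either outputs length $0$ or $\infty$, or plays the first action $a$ of an $\epsilon_{\rm opt}$-optimal plan. The cost of a plan is $L(a)$ plus terms that depend on $a$ only through the indicator $1\{a\ge\beta\}$, where $\beta$ is drawn uniformly from $\beta_{t-1},\dots,\beta_{t-B}$. The optimal cost is finite, since always playing level $1$ has finite cost.

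Let $\beta_{\min}$ be the least of these $B$ values. If $a<\beta_{\min}$, replacing $a$ by any $a'\in(a,\beta_{\min})$ lowers the cost by $L(a)-L(a')$. Letting $a'\uparrow\beta_{\min}$ gives $L(a)\le L(\beta_{\min})+\epsilon_{\rm opt}$. The same bound is immediate if $a\ge\beta_{\min}$. So every finite length with $t>B$ satisfies
\begin{equation}\label{eq:cap}
\ell_t\le\max\{R_{t-1},\dots,R_{t-B}\}+\epsilon_{\rm opt}.
\end{equation}

Split time into blocks of $B+r+1$ rounds. Call a block \emph{bad} if its values of $R_t$ in positions $B+1,\dots,B+r$ each exceed all earlier values in the block by more than $\epsilon_{\rm opt}$. These $r$ values are all records with probability $\prod_{j=B+1}^{B+r}j^{-1}\ge(B+r)^{-r}$. Some two of the first $B+r$ values lie within $\epsilon_{\rm opt}$ of each other with probability at most $(B+r)^2f_{\max}\epsilon_{\rm opt}\le1/2$. Ranks are independent of order statistics. Hence each block is bad with probability at least $(B+r)^{-r}/2$, independently of the other blocks.

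Every bad block contains an infinite interval. Indeed, if positions $B+1,\dots,B+r$ all receive finite intervals, then they are all errors by \eqref{eq:cap}. The last round of the block then has infinite length, by the argument for \eqref{eq:forced}. The first claim follows from independence across blocks, and the second from the strong law of large numbers. \qed

\end{document}
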